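\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\title{The Price of Keeping No Secrets:\\ Machine Unlearning under Continual Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study data deletion against an observer who sees every published model. Neel, Roth and Sharifi-Malvajerdi singled out two desirable properties of an unlearning algorithm: it should keep no secret state, and its error should not grow with the number of updates. We determine what each property costs when the whole sequence of models must be differentially private.

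Without secret state, the optimal excess risk for smooth strongly convex learning with $n$ users and $T\le n/3$ updates is $\Theta(d\sqrt T/(\eps^2n^2))$, up to a factor $\log(1/\delta)$, in dimension $d\lesssim\eps T^{1/4}$. For counting, the optimal error is of order $T^{1/4}$, while secret state allows error $O(\log T)$. The lower bound extends to every algorithm whose privacy loss for a user nearly stops changing once she is deleted. The upper bound comes from a new exact unlearning algorithm that stores only the current dataset and the published model.

Error independent of $T$ costs more. For every task on a finite data domain, a private algorithm with this property can be simulated in the local model of differential privacy, even if it keeps secret state.
\end{abstract}

\section{Introduction}

When a user withdraws her data, the organization that held it publishes a new model. Anyone who saved the old model can compare the two, and the comparison can expose both the user who left \cite{CZW} and the users who stayed \cite{CKNS}. The standard defense is to make the entire sequence of models differentially private \cite{DNPR,CSS}.

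What may the organization remember between updates? Neel, Roth and Sharifi-Malvajerdi \cite{NRS} call an unlearning algorithm \emph{perfect} if it carries forward only the current dataset and the last published model. Such an algorithm knows nothing about a departed user beyond what it has already made public. Chourasia and Shah \cite{CS} argue that the absence of secret state should be part of the definition of deletion. Neel et al.\ also ask for \emph{steady-state} accuracy, meaning a single error bound for update sequences of every length.

What do these properties cost in a private system? Neel et al.\ regard secret state as a question of system security, separate from privacy, and they consider observers who see only a few models. For an observer who sees all $T$ updates, two approaches are standard. Retraining with independent noise needs no state, but multiplies the excess risk by $T$. For mean estimation, the binary tree mechanism multiplies it by only $\log^2T$, but keeps secret state. Neither gives steady-state accuracy. We show that the right factor is $\sqrt T$ for perfect algorithms, and $n$ in the steady state.

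\subsection{Our Results and Techniques}

Our main result is a tight bound for algorithms without secret state. To see where $\sqrt T$ comes from, divide $T$ deletions into blocks of length $k$. The published model must account for the records that leave in each block. The algorithm can measure each record as it leaves, which accumulates variance $k/\eps^2$ over a block. It can also measure the remaining users again. Their privacy budget is shared among $T/k$ blocks, so this gives variance $T/(k\eps^2)$. The two costs balance at $k=\sqrt T$. Secret state provides a third option, which is to hold on to departing records and release them later in aggregate.

We prove that no algorithm without secret state beats this balance, whatever its running time. The proof compares each deleted user with a \emph{twin}, who has the same record and is never deleted. Until the deletion, the algorithm cannot tell which of the two will leave. After it, the likelihood ratio of the deleted user is frozen. This forces the algorithm's responses to different deletions to be nearly orthogonal, apart from a term that is charged to users who remain. The argument needs only that a user's privacy loss changes by at most $\rho$ after her deletion, and it gives the optimal dependence on $\rho\le\eps$ up to logarithmic factors. Hence \emph{any algorithm that is nearly as accurate as the tree mechanism must go on revealing information about users after they have been deleted}.

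The matching algorithm minimizes the loss plus a random linear term, and changes that term slowly. The term has to be hidden from the public. It does not have to be stored, because the first order optimality condition recovers it from the data and the published model.

Our second result concerns the steady state. Any private algorithm whose accuracy does not depend on $T$ yields a sequential \emph{local} protocol with the same number of users and essentially the same accuracy. The reason is that deletions let an adversary try many continuations of the same dataset. Together these reveal a bounded amount about that dataset. A typical continuation is therefore almost independent of it, given what has already been published, and a user can simulate that continuation on her own.

\subsection{Related Work}

Ginart et al.\ \cite{GGVZ} define deletion as indistinguishability from retraining, and we use the sequential framework of \cite{NRS}. Chourasia and Shah \cite{CS} give a stateless algorithm, based on noisy gradient descent, whose individual models are private. Their threat model excludes comparisons between models published before and after a deletion. Cohen et al.\ \cite{CSSV} relate deletion to pan-privacy, which allows the state to hold noisy unpublished information about deleted users.

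Closest to our setting, Kaplan et al.\ \cite{KKM} combine continual privacy with \emph{retroactivity}, a requirement on the distribution of answers after a deletion. They show that it rules out instance-adaptive error for counting distinct elements; see also \cite{CDK}. Our constraint differs in that it conditions on what was published earlier. The tree mechanism adds data-independent noise to a sum, so the unconditional law of its later answers does not involve a deleted record at all. Our lower bound applies already to sums.

The tree mechanism is due to \cite{DNPR,CSS}, and Qiu and Yi \cite{QY} extend it to general linear queries under insertions and deletions. The exponent $1/4$ appears in \cite{CSS} as the error of a two-level counter that the tree improves upon. Polynomial lower bounds under continual observation are known for harder tasks \cite{JRSS}, as are lower bounds on the memory of private algorithms \cite{ELM}. We do not bound memory, and our algorithms may read the whole current dataset. We know of no earlier lower bound that separates private algorithms with and without secret state.

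Our algorithm builds on objective perturbation \cite{CMS,KST}, which Guo et al.\ \cite{GGHM} use for deletion with a fixed perturbation, and on the use of correlated noise in private optimization \cite{KMS}. Lemma~\ref{lem:react} is a discrete integration by parts, in the style of fingerprinting arguments \cite{BUV} and the van Trees inequality \cite{GL}.

Amin, Joseph and Mao \cite{AJM} show that pan-privacy against repeated intrusions is equivalent to sequential local privacy. We reach the local model with an observer who never sees the state. Long turnstile streams were used to force structure on an algorithm in \cite{LNW}. Conditioning on a random prefix to remove correlations appears in \cite{RT}, and the passage from approximate to pure local privacy in \cite{BNS}.

\subsection{Summary of Results}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
class of private algorithms & updates & upper bound & lower bound\\
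\hline
perfect & $T\le n/3$ & $\sqrt T$ (Thm.~\ref{thm:upper}) & $\sqrt T$ (Thm.~\ref{thm:lower})\\
public state & $T> n/3$ & $\sqrt n\log^2T$ (Prop.~\ref{prop:base}) & $\sqrt n$ (Thm.~\ref{thm:lower})\\
secret state & any $T$ & $\log^2T$ \cite{DNPR,CSS} & \\
secret or public state & unbounded & $n$ (Prop.~\ref{prop:base}) & $n$ (Cor.~\ref{cor:steady})\\
\hline
\end{tabular}
\caption{Excess risk for the mean loss in units of $L^2d/(m\eps^2n^2)$. Upper bounds omit a factor $\log(1/\delta)$. Lower bounds assume $\delta\le n^{-10}$ and $\min\{T,n\}\ge C(d/\eps)^4$.}
\label{table}
\end{table}

Table~\ref{table} states our bounds for mean estimation. The upper bound in the first row also holds for smooth Lipschitz convex losses with a ridge penalty, such as regularized logistic regression. In the range of the table, a condition number at most $cn^{1/4}/\log(1/\delta)$ suffices. In higher dimension, the lower bound still gives a polynomial separation whenever $T\ge(d/\eps)^{1+\Omega(1)}$, but we do not match it there. All of our results are statistical. Our algorithm solves one strongly convex problem exactly per update, and we make no claim about its running time.

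\section{Model and Preliminaries}

A dataset is a finite set of users, each with an identifier and a record in $\Z$. An update adds a user with a new identifier or deletes a present user, and it includes that user's record. An \emph{input} consists of a dataset $\D_0$ of size $n$ and at most $T$ updates $u_1,u_2,\dots$, all fixed in advance. We write $\D_t=\D_{t-1}\circ u_t$ and $n_t=|\D_t|$, and we assume $n/2\le n_t\le2n$. Two inputs are \emph{neighbors} if they differ only in the record of one user.

In each round $t\ge0$ the algorithm publishes a message $o_t$, which lies in a standard Borel space and includes a model $\theta_t$. The transcript is $h_t=(o_0,\dots,o_t)$. The algorithm may know $n$ and $T$, but it does not see future updates. Throughout, $\eps\in(0,1]$ and $\delta\le1/2$, and $c$, $C$ and $O(\cdot)$ involve only absolute constants.

\begin{definition}[Privacy]
An algorithm is $(\eps,\delta)$-private if the laws $P,Q$ of the full transcript on any two neighbors satisfy $P(E)\le e^\eps Q(E)+\delta$ for every event $E$.
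\end{definition}

\begin{definition}[Exact, perfect, and public-state algorithms]
An algorithm is an \emph{exact} unlearning algorithm for a learning algorithm $\A$ if $\theta_t$ always has the law of $\A(\D_t)$. It is \emph{perfect} if $o_t=\theta_t$ is computed from $(\D_{t-1},u_t,\theta_{t-1})$ and fresh randomness. More generally, it has \emph{public state} if $o_t$ is computed from $(\D_{t-1},u_t,h_{t-1})$ and fresh randomness.
\end{definition}

The $(\eps,\delta)$-perfect unlearning algorithms of \cite{NRS} have public state. Our lower bound uses only the following weaker property, which refers to the outputs alone.

\begin{definition}[Residual leakage]\label{def:res}
Consider two neighbors that differ in a user who is deleted in round $s$. Let $p_t,q_t$ be the densities of $h_t$ on these inputs, and let $\Lambda_t=q_t(h_t)/p_t(h_t)$. An algorithm has \emph{residual leakage} $(\rho,\delta)$ if, for every such ordered pair and every $t\ge s$,
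\[
\Pr_{h_t\sim p_t}\left[e^{-\rho}\Lambda_s\le\Lambda_t\le e^{\rho}\Lambda_s\right]\ge1-\delta.
\]
\end{definition}

\begin{fact}\label{fact:public}
An algorithm with public state has residual leakage $(0,0)$.
\end{fact}

Indeed, after round $s$ the two inputs have the same datasets and updates. Each later message therefore has the same conditional law on both.

\subsection{Learning Framework: ERM}

We consider losses $f_z(\theta)=\ell_z(\theta)+\frac m2\|\theta\|^2$ on $\Real^d$, where $\ell_z$ is convex, twice continuously differentiable, $L$-Lipschitz and $M$-smooth. Let $\kappa=M/m$, and let $f_\D$ be the average of $f_z$ over $\D$.

\begin{definition}[Accuracy]
An algorithm is $(\alpha,\beta)$-accurate if $\Pr[f_{\D_t}(\theta_t)-\min f_{\D_t}>\alpha]\le\beta$ for every input and every round $t$.
\end{definition}

Our lower bounds use the \emph{mean loss} $\ell_z(\theta)=-L\langle z,\theta\rangle$ with $\|z\|\le1$, for which $\kappa=0$. Let $S_t$ be the sum of the records in $\D_t$ and let $\hat S_t=n_tm\theta_t/L$. Then
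\begin{equation}\label{eq:mean}
f_{\D_t}(\theta_t)-\min f_{\D_t}=\frac{L^2}{2mn_t^2}\|\hat S_t-S_t\|^2.
\end{equation}
All minimizers lie in the ball of radius $L/m$, on which $f_z$ is $2L$-Lipschitz. So the lower bounds also apply to the constrained setting of \cite{NRS}.

\section{Objective Perturbation with Recovered Noise}

Let $G_\D(\theta)=\sum_{z\in\D}\nabla f_z(\theta)$. Since $\nabla G_\D\succeq m|\D|I$, the map $G_\D$ is a diffeomorphism of $\Real^d$ whose inverse is $1/(m|\D|)$-Lipschitz. Objective perturbation outputs $G_\D^{-1}(\zeta)$ for a Gaussian vector $\zeta$. Keeping $\zeta$ fixed across updates would expose each departing record, and drawing it afresh would spend everyone's privacy budget in every round. We shrink it by a factor $\gamma$ close to $1$, and add enough new noise to restore its variance.

\begin{algorithm}[h]
\caption{$\A$: \textbf{Learning} with Recovered Noise}\label{alg:learn}
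\begin{algorithmic}[1]
\State Input: dataset $\D$
\State Draw $\xi_0\sim\N(0,\sigma^2I)$, where $\sigma^2=\tau^2/(1-\gamma^2)$
\State Publish $\theta_0=G_\D^{-1}(\xi_0)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\mathcal R_\A$: $t$th \textbf{Unlearning} with Recovered Noise}\label{alg:unlearn}
\begin{algorithmic}[1]
\State Input: dataset $\D_{t-1}$, update $u_t$, published model $\theta_{t-1}$
\State Compute $\zeta_{t-1}=G_{\D_{t-1}}(\theta_{t-1})$ \Comment{Recover the perturbation}
\State Draw $\xi_t\sim\N(0,\tau^2I)$ and set $\zeta_t=\gamma\zeta_{t-1}+\xi_t$
\State Publish $\theta_t=G_{\D_t}^{-1}(\zeta_t)$, where $\D_t=\D_{t-1}\circ u_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Accuracy, Unlearning, and Privacy Tradeoffs]\label{thm:upper}
There are constants $c,C>0$ for which the following holds. Let $\delta>0$ and $H=\log(4/\delta)$, and suppose $1\le T\le n^4$ and $Td\kappa^2H^2\le c\eps^2n^2$. Run Algorithms~\ref{alg:learn} and~\ref{alg:unlearn} with $\gamma=1-T^{-1/2}$ and $\tau^2=CL^2H/\eps^2$. Then:
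\begin{enumerate}
\item Unlearning: $\mathcal R_\A$ is an exact and perfect unlearning algorithm for $\A$.
\item Accuracy: for every $\beta$, the algorithm is $(\alpha,\beta)$-accurate with
\[
\alpha=O\left(\frac{L^2\sqrt T\,(d+\log(1/\beta))\log(1/\delta)}{m\eps^2n^2}\right).
\]
\item Privacy: the algorithm is $(\eps,\delta)$-private.
\end{enumerate}
\end{theorem}

\begin{proof}
By induction, $\zeta_t=G_{\D_t}(\theta_t)$ has law $\N(0,\sigma^2I)$ for all $t$, which proves the unlearning claim. By strong convexity, the excess risk is at most $\|\zeta_t\|^2/(2mn_t^2)$. Accuracy follows from $\sigma^2\le\tau^2\sqrt T$ and the chi-squared tail bound.

For privacy, consider neighbors in which one user has records $z$ and $z'$ respectively. Let $g=\nabla\ell_{z'}-\nabla\ell_z$, so that $\|g\|\le2L$ and $\|\nabla g\|\le M$. Let $\chi_t\in\{0,1\}$ indicate whether this user is in $\D_t$, with $\chi_{-1}=0$. A transcript produced by the noise $(\xi_t)$ on the first input is produced by the noise $(\xi_t+v_t)$ on the second, where
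\[
v_t=\chi_tg(\theta_t)-\gamma\chi_{t-1}g(\theta_{t-1}).
\]
Given the past, $v_t$ is a function of $\xi_t$. Its Jacobian $A_t=\chi_t\nabla g(\theta_t)\nabla G_{\D_t}(\theta_t)^{-1}$ has operator norm at most $\omega=2\kappa/n$. Put $\tau_0=\sigma$ and $\tau_t=\tau$ for $t\ge1$, and define
\[
U=\sum_t\frac{\langle\xi_t,v_t\rangle}{\tau_t^2},\qquad V=\sum_t\frac{\|v_t\|^2}{\tau_t^2}.
\]
By a change of variables, the log ratio of the two transcript densities is
\[
\mathcal L=U+V/2-\sum_t\log\det(I+A_t).
\]
It suffices to show that $\mathcal L\le\eps$ with probability at least $1-\delta$ on the first input.

Let $a=2H/\eps\ge1$. For small $c$ we have $a\omega\le1/2$, so $\xi_t\mapsto\xi_t-av_t$ is a diffeomorphism. Changing variables along these maps, one round at a time, gives
\[
\E\exp\Big(aU-a^2V/2+\sum_t\log\det(I-aA_t)\Big)=1.
\]
Hence the exponent is at most $H$, except with probability $\delta/4$. For a matrix with $\|A\|\le1/2$, summing over eigenvalues gives $|\log\det(I+A)-\operatorname{tr}A|\le d\|A\|^2$. When we substitute the resulting bound on $U$ into $\mathcal L$, the traces cancel, and we obtain
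\begin{equation}\label{eq:loss}
\mathcal L\le\eps/2+aV+2a(T+1)d\omega^2.
\end{equation}

It remains to bound $V$. There are at most two rounds with $\chi_t\ne\chi_{t-1}$, and in them $\|v_t\|\le2L$. In every other round $t\ge1$,
\[
\|v_t\|\le2L/\sqrt T+M\|\theta_t-\theta_{t-1}\|.
\]
If $z_t$ is the record in $u_t$, then $G_{\D_t}(\theta_{t-1})=\zeta_{t-1}\pm\nabla f_{z_t}(\theta_{t-1})$. The gradient here is within $2L$ of the average gradient $\zeta_{t-1}/n_{t-1}$. The Lipschitz bound on $G_{\D_t}^{-1}$ therefore gives
\[
M\|\theta_t-\theta_{t-1}\|\le\omega\big(\|\zeta_t-\zeta_{t-1}\|+2\|\zeta_{t-1}\|/n+2L\big).
\]
Let $Y=\sum_{t\ge1}(\|\zeta_t-\zeta_{t-1}\|^2+\|\zeta_{t-1}\|^2/n^2)$. Since $2(1-\gamma)\sigma^2\le2\tau^2$ and $\sigma^2\le n^2\tau^2$, we have $\E Y\le3Td\tau^2$. The variable $Y/\E Y$ is a convex combination of squared standard Gaussians, so $\E e^{Y/(4\E Y)}\le\sqrt2$ by Jensen's inequality. Thus $Y\le12HTd\tau^2$, except with probability $\delta/2$. On this event,
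\[
V=O\big((1+T\omega^2)L^2/\tau^2+HTd\omega^2\big)=O\big((1/C+c)\,\eps^2/H\big).
\]
For large $C$ and small $c$, the right side of \eqref{eq:loss} is at most $\eps$.
\end{proof}

For the mean loss we record three further bounds. The first and third are standard, and all are proved in Appendix~\ref{app:base}.

\begin{proposition}\label{prop:base}
Let $T\ge2$ and $\delta>0$. For the mean loss there are $(\eps,\delta)$-private exact unlearning algorithms with expected excess risk $O(F\cdot L^2d\log(1/\delta)/(m\eps^2n^2))$ in every round, where
\begin{enumerate}
\item $F=\log^2T$, with secret state;
\item $F=\sqrt n\log^2T$, with public state;
\item $F=n$, with public state and for inputs of every length.
\end{enumerate}
\end{proposition}

\section{A Lower Bound Without Secret State}

\begin{theorem}[Accuracy and Residual Leakage Tradeoffs]\label{thm:lower}
There are constants $c,C>0$ for which the following holds. Let $Cd/\eps\le T\le n/3$, $\delta\le n^{-10}$ and $0\le\rho\le1/C$. Suppose an algorithm for the mean loss is $(\eps,\delta)$-private, is $(\alpha,1/2)$-accurate, and has residual leakage $(\rho,\delta)$. Then
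\[
\alpha\ge\frac{cL^2d}{m\eps^2n^2}\cdot\min\left\{\sqrt T,\ \Big(\frac{\eps T}d\Big)^{2/3},\ \frac{\eps^2}{\rho^2}\right\}.
\]
This holds even if all updates are deletions.
\end{theorem}

By Fact~\ref{fact:public}, the third term is absent for algorithms with public state. The minimum is then $\sqrt T$ as soon as $T\ge(d/\eps)^4$. For $d=1$ the proof uses records in $\{0,1\}$, so in this range counting has error $\Omega(T^{1/4}/\eps)$.

The proof has two parts. We first show that an accurate estimate must respond to the value of a typical deleted record. We then bound the response of a private algorithm with small residual leakage.

\subsection{Accurate Estimates Respond to Individual Records}

Let $\Z=\{0,e_1,\dots,e_d\}$, let $r\ge1$ be an integer, and let $k=2dr$. A \emph{block} is a sequence $y\in\Z^k$ in which each $e_i$ occurs at most $r$ times. Let $c(y)=\sum_sy_s$ be its vector of counts and let $N(y)=\{s:y_s=0\}$, so that $|N(y)|\ge k/2$. If $s\in N(y)$ and $c_i(y)<r$, let $y^{s,i}$ be the block obtained by setting $y_s=e_i$.

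Define a distribution $\mu$ on blocks as follows. Draw the $d$ counts independently from the distribution $\pi$ on $\{0,\dots,r\}$ with $\pi(j)\propto w(j)^2$, where $w(j)=\min\{j+1,r+1-j\}$. Then choose a uniformly random block with those counts.

\begin{lemma}[Response]\label{lem:react}
Suppose each block $y$ determines a law for a random vector $\hat c$, with $\Pr_y[\|\hat c-c(y)\|\le R]\ge1/2$. Let $\phi$ be the projection onto the ball of radius $R'=R+1$. Define
\[
\Delta_i(y)=\avg_{s\in N(y)}\Big(\E_{y^{s,i}}\,\phi_i(\hat c-c(y))-\E_y\,\phi_i(\hat c-c(y))\Big)
\]
if $c_i(y)<r$, and $\Delta_i(y)=0$ otherwise. Then $\E_{y\sim\mu}\sum_i\Delta_i(y)\ge d/4-14R'\sqrt d/r$.
\end{lemma}

\begin{proof}
Let $g(y)=\E_y\phi(\hat c-c(y))$. Projections are monotone, so $\phi_i(v+e_i)-\phi_i(v)\ge0$ for every $v$, and this difference equals $1$ when $\|v\|\le R$. Taking $v=\hat c-c(y^{s,i})$ gives
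\[
\E_{y^{s,i}}\,\phi_i(\hat c-c(y))\ge g_i(y^{s,i})+1/2.
\]
Let $\bar g(c)$ be the average of $g$ over blocks with counts $c$. If $y$ is uniform with counts $c$ and $s$ is uniform in $N(y)$, then $y^{s,i}$ is uniform with counts $c+e_i$. Since $\pi(r)\le1/2$, it follows that
\[
\E_\mu\Delta_i\ge\frac14+\E\big[\one\{c_i<r\}(\bar g_i(c+e_i)-\bar g_i(c))\big]=\frac14+\E[\psi(c_i)\bar g_i(c)],
\]
where $\psi(j)=(\pi(j-1)-\pi(j)\one\{j<r\})/\pi(j)$ and $\pi(-1)=0$. We have $|w(j-1)^2-w(j)^2\one\{j<r\}|\le4w(j)$ and $\sum_jw(j)^2\ge(r+1)^3/12$. Hence $\E\psi(c_i)^2\le192/(r+1)^2\le(14/r)^2$. Summing over $i$ and applying Cauchy--Schwarz with $\|\bar g\|\le R'$ completes the proof.
\end{proof}

\subsection{Private Algorithms Respond Weakly}

Fix an algorithm as in Theorem~\ref{thm:lower}. For large $C$, the hypotheses imply $n\ge50$, $d\le T/2$ and $\eps\ge1/n$. Put $\eta=n^{-4}$.

An input with only deletions is given by records $X\in\Z^n$ and a sequence $J$ of distinct users, where $J_s$ is deleted in round $s$. Call $X'$ \emph{near} $X$ if they differ in at most two positions. The next lemma, proved in Appendix~\ref{app:tools}, lets us treat likelihood ratios as bounded martingales up to an error $\eta$.

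\begin{lemma}[Truncated likelihood ratios]\label{lem:trunc}
Fix $X$ and $J$. Let $\nu$ be the first round in which, for some $X'$ near $X$, the likelihood ratio of the transcript under $X'$ to that under $X$ leaves $[e^{-3\eps},e^{3\eps}]$. Let $\lambda_t^{X'}$ equal this ratio in round $t$ if $\nu>t$, and $0$ otherwise. For every $X'$ near $X$:
\begin{enumerate}
\item $\Pr_{X'}[\nu\le T]\le\eta$, and $\E_X(\lambda_t^{X'}-1)^2=O(\eps^2)$ for all $t$.
\item If $s\le t$ and $g$ is a function of $h_s$ with $|g|\le1$, then
\[
|\E_X[g\lambda_t^{X'}]-\E_{X'}[g]|\le\eta\qquad\text{and}\qquad|\E_X[g(\lambda_t^{X'}-\lambda_s^{X'})]|\le\eta.
\]
\end{enumerate}
Moreover, $\lambda_t^{X'}$ depends on $J$ only through $J_1,\dots,J_t$.
\end{lemma}

We now define the hard inputs. Suppose $k\le T$ and let $K=\lfloor T/k\rfloor$. Fix the multiset of $n$ records that has $Kr+1$ copies of each $e_i$ and is otherwise zero. Let $y\in\Z^{Kk}$ be a concatenation of $K$ blocks. In \emph{experiment $y$}, we draw $(X,J)$ uniformly from all pairs in which $X$ is an arrangement of this multiset and $X_{J_s}=y_s$ for $s=1,\dots,Kk$. We then run the algorithm. Call a user who is not in $J$ a \emph{survivor}. There is a survivor with record $e_i$ for each $i$. There are also at least $n-d(Kr+1)-T\ge k$ survivors with record $0$.

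Let $R=n\sqrt{2m\alpha}/L$. By \eqref{eq:mean}, in each round $\|\hat S_t-S_t\|\le R$ with probability at least $1/2$. The sums $S_t$ are determined by $y$. If we fix all blocks except the $b$th, then Lemma~\ref{lem:react} applies to $\hat c=S_{(b-1)k}-\hat S_{bk}$. Write $\Delta_{b,i}(y)$ for the resulting responses. Drawing the blocks independently from $\mu$, we get
\begin{equation}\label{eq:must}
\E_y\ \frac1K\sum_{b,i}\Delta_{b,i}(y)\ge\frac d4-\frac{14R'\sqrt d}r.
\end{equation}
For fixed $y$, let $F_{b,i}=\phi_i(S_{bk}-\hat S_{bk})$, viewed as a function of the transcript. Let $\sigma_{b,i}^2=\E F_{b,i}^2$ in experiment $y$. Then $\sum_i\sigma_{b,i}^2\le R'^2$ for every $b$.

\begin{lemma}[Twin comparison]\label{lem:twin}
For every $y$ and $i$ there are numbers $a_{b,i}\ge0$ with $\sum_ba_{b,i}^2=O(\eps^2)$ such that, for every $b$,
\[
\Delta_{b,i}(y)\le O(\sigma_{b,i})\cdot\big(\eps/\sqrt k+\rho+a_{b,i}\big)+2R'\eta.
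\]
\end{lemma}

\begin{proof}
We work in experiment $y$, and $\|\cdot\|_2$ denotes the $L^2$ norm over all randomness. Let $A$ be a uniformly random survivor with record $e_i$. For a user $j$ with record $0$, let $\lambda_t^j$ be the truncated ratio for the dataset in which the records of $j$ and $A$ are exchanged. Let $\lambda_t^\circ$ be the truncated ratio for the dataset in which the record of $A$ is changed to $0$. Neither $A$ nor the survivors chosen below are revealed to the algorithm.

\emph{The budget of the survivors.} Let $B$ be a uniformly random survivor with record $0$, and set
\[
a_{b,i}^2=\|\lambda^\circ_{bk}-\lambda^\circ_{(b-1)k}\|_2^2+\|\lambda^B_{bk}-\lambda^B_{(b-1)k}\|_2^2.
\]
By Lemma~\ref{lem:trunc}, increments of either process over disjoint intervals have inner product $O(\eta)$ in absolute value. Therefore $\sum_ba_{b,i}^2=O(\eps^2+K^2\eta)=O(\eps^2)$. Now fix $b$ and let $t=bk$. For the same reason, every round $s$ in block $b$ satisfies
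\begin{equation}\label{eq:budget}
\|\lambda^\circ_t-\lambda^\circ_s\|_2+\|\lambda^B_t-\lambda^B_s\|_2=O(a_{b,i}+\sqrt\eta).
\end{equation}

\emph{The twins.} We may assume that $e_i$ occurs fewer than $r$ times in block $b$, since otherwise $\Delta_{b,i}=0$. Let $N$ be the set of rounds $s$ in this block with $y_s=0$. Choose distinct survivors $(B_s)_{s\in N}$ with record $0$ uniformly at random. The tuple $(X,J,A,(B_s))$ is then uniform among all tuples meeting these constraints.

Exchanging the records of $J_s$ and $A$ turns $(X,J)$ into a sample from experiment $y^{s,i}$. To see this, note that the exchange is a bijection from the inputs of experiment $y$ with a marked survivor of record $e_i$ to the inputs of experiment $y^{s,i}$ with a marked survivor of record $0$. Within each experiment, every input can be marked in the same number of ways. In contrast, exchanging the records of $B_s$ and $A$ leaves the law of $(X,J)$ unchanged. By Lemma~\ref{lem:trunc} and Cauchy--Schwarz,
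\begin{equation}\label{eq:cs}
\Delta_{b,i}(y)\le\E\Big[F_{b,i}\avg_{s\in N}(\lambda_t^{J_s}-\lambda_t^{B_s})\Big]+2R'\eta\le\sigma_{b,i}\Big\|\avg_{s\in N}(\lambda_t^{J_s}-\lambda_t^{B_s})\Big\|_2+2R'\eta.
\end{equation}
We split each term into the parts that arise before, during and after round $s$:
\[
\lambda_t^{J_s}-\lambda_t^{B_s}=P_s+Q_s+(\lambda_t^{J_s}-\lambda_s^{J_s})-(\lambda_t^{B_s}-\lambda_s^{B_s}),
\]
where $P_s=\lambda_{s-1}^{J_s}-\lambda_{s-1}^{B_s}$ and $Q_s=(\lambda_s^{J_s}-\lambda_{s-1}^{J_s})-(\lambda_s^{B_s}-\lambda_{s-1}^{B_s})$. Both $P_s$ and $Q_s$ have norm $O(\eps)$.

\emph{Before the deletion.} Let $s<s'$ be in $N$. Interchange the roles of $J_{s'}$ and $B_{s'}$, so that the twin is the one deleted in round $s'$. This preserves the law of $(X,J,A,(B_s))$. It does not change $X$ or $J_1,\dots,J_{s'-1}$, so it does not change the conditional law of $h_{s'-1}$. It fixes $P_s$ and negates $P_{s'}$. Hence $\E[P_sP_{s'}]=0$, and $\|\avg_sP_s\|_2=O(\eps/\sqrt k)$.

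\emph{During the deletion.} Let $s<s'$ be in $N$. Given $(X,J,A,(B_s))$, the variable $Q_s$ is a bounded function of $h_{s'-1}$. Lemma~\ref{lem:trunc} gives $|\E[Q_sQ_{s'}]|=O(\eta)$. Hence $\|\avg_sQ_s\|_2=O(\eps/\sqrt k+\sqrt\eta)$.

\emph{After the deletion.} The tuple $(X,J,A,B_s)$ has the same law as $(X,J,A,B)$, so \eqref{eq:budget} bounds $\|\lambda_t^{B_s}-\lambda_s^{B_s}\|_2$. For the remaining term, observe that the datasets defining $\lambda^\circ$ and $\lambda^{J_s}$ differ only in user $J_s$, who is deleted in round $s$. On the event $\nu>t$, their likelihood ratio in any round $u\le t$ is $\Gamma_u=\lambda_u^{J_s}/\lambda_u^\circ\le e^6$. On this event, the density of $h_t$ under $X$ is also at most $e^3$ times its density under the dataset defining $\lambda^\circ$. By Definition~\ref{def:res}, outside an event of probability $\eta+e^3\delta=O(\eta)$, we therefore have both $\nu>t$ and $|\Gamma_t-\Gamma_s|=O(\rho)$. In that case
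\[
\lambda_t^{J_s}-\lambda_s^{J_s}=\Gamma_s(\lambda_t^\circ-\lambda_s^\circ)+\lambda_t^\circ(\Gamma_t-\Gamma_s).
\]
All truncated ratios are bounded by $e^3$, so \eqref{eq:budget} gives $\|\lambda_t^{J_s}-\lambda_s^{J_s}\|_2=O(a_{b,i}+\rho+\sqrt\eta)$.

Substituting these bounds into \eqref{eq:cs}, and using $\sqrt\eta\le\eps/\sqrt k$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Cauchy--Schwarz, for every $y$ we have $\sum_i\sigma_{b,i}\le R'\sqrt d$ and $K^{-1}\sum_{b,i}\sigma_{b,i}a_{b,i}=O(R'\eps\sqrt{d/K})$. Combine Lemma~\ref{lem:twin} with \eqref{eq:must}. Using $r=k/(2d)$, $K\ge T/(2k)$ and $\eta\sqrt d\le d/k$, we obtain
\[
\sqrt d\le O(R')\cdot\left(\frac dk+\frac\eps{\sqrt k}+\eps\sqrt{\frac kT}+\rho\right).
\]
Let $k_0=\max\{\sqrt T,(d^2T/\eps^2)^{1/3}\}$. For $C\ge8$ we have $2d\le k_0\le T$. Choose $r=\lfloor k_0/(2d)\rfloor$, so that $k_0/2\le k\le k_0$. Each of the first three terms above is then $O(\eps\sqrt{k_0/T})$, and so
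\[
R'^2=\Omega\left(\frac d{\eps^2}\min\left\{\sqrt T,\ (\eps T/d)^{2/3},\ \eps^2/\rho^2\right\}\right).
\]
The expression inside $\Omega(\cdot)$ is at least $\sqrt C$. For large $C$ this gives $R'\ge2$, and hence $R\ge R'/2$. The theorem follows from $\alpha=L^2R^2/(2mn^2)$.
\end{proof}

\begin{remark}
The dependence on $\rho\le\eps$ is tight up to logarithmic factors. By Lemma~\ref{lem:max}, any $(\rho/4,\rho\delta/12)$-private algorithm has residual leakage $(\rho,\delta)$. With these parameters, the tree mechanism has excess risk $\tilde O(L^2d/(m\rho^2n^2))$.
\end{remark}

\begin{remark}
The tree mechanism can be implemented with a state that consists of the current dataset, a clock, and data-independent noise. On its own, this state says nothing about deleted records. Theorem~\ref{thm:lower} shows that the mechanism nevertheless has substantial residual leakage. Thus having no secret state is a strictly stronger requirement than having a state whose marginal law does not depend on deleted records.
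\end{remark}

\section{Steady-State Accuracy and the Local Model}

We now allow arbitrary secret state and let the input be very long. In a \emph{sequential $\eps$-local protocol}, a public variable $W_0$ is drawn independently of the data. Users $j=1,\dots,n$ then publish, in turn, messages $W_j\sim Q_j(\cdot\mid W_{<j},x_j)$, where $Q_j(\cdot\mid w,z)\le e^\eps Q_j(\cdot\mid w,z')$ for all $w,z,z'$. The output is a function of $(W_0,\dots,W_n)$. A \emph{task} assigns a measurable set of acceptable outputs to each multiset of $n$ records.

\begin{theorem}[Local Simulation]\label{thm:local}
Let $n\ge2$, $2\le|\Z|<\infty$ and $\beta'\in(0,1)$. Set $q=\lceil81n^4|\Z|^n\log|\Z|/\beta'^2\rceil$ and $T=8q^n$. Suppose an algorithm is $(\eps,\delta)$-private on inputs of length $T$. Suppose also that, on each such input and in each round with $n_t=n$, its message is acceptable for $\D_t$ with probability at least $1-\beta$. Then there is a sequential $2\eps$-local protocol whose output, on every $x\in\Z^n$, is acceptable with probability at least $1-\beta-\beta'-2n\delta$.
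\end{theorem}

\begin{proof}
\emph{The input.} Fix $z_0\in\Z$. The dataset has $n$ slots, each initially held by a placeholder user with record $z_0$. Take a complete $q$-ary tree of depth $n$, label its non-root nodes independently and uniformly from $\Z$, and traverse it depth first. On entering a node at depth $j$, delete the placeholder in slot $j$ and add a user whose record is the label. On leaving the node, delete that user and add a new placeholder. This takes at most $8q^n$ updates. The \emph{log} lists the algorithm's messages in order, with each label inserted just before its node is entered.

Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,q\}$. Let $v_0$ be the root, let $v_j$ be the $I_j$th child of $v_{j-1}$, and let $X_j$ be the label of $v_j$. For $0\le j<n$, let $W_j$ consist of $I_{j+1}$ and the part of the log strictly between $X_j$ and $X_{j+1}$, where $W_0$ starts at the beginning of the log. Let $W_n$ consist of the two messages published on entering $v_n$. The second of these is published when the dataset consists of $X=(X_1,\dots,X_n)$, and it will be the output.

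Let $P_x$ be the law of $W=(W_0,\dots,W_n)$ given $X=x$. Under $P_x$, the output is acceptable with probability at least $1-\beta$. Let $Q_j(\cdot\mid w,z)$ be the law of $W_j$ given $W_{<j}=w$ and $X_j=z$. Let $Q_x$ be the law of $W$ when $W_0$ has its true law and user $j$ samples from $Q_j(\cdot\mid W_{<j},x_j)$.

\emph{The simulation is accurate.} The algorithm does not see future updates, so $X_{>j}$ is independent of $(X_{\le j},W_{\le j})$. By the chain rule, for uniform $x$,
\[
\E_x\,\mathrm{KL}(P_x\|Q_x)=\sum_{j=2}^n\mathrm I(X_{<j};W_j\mid W_{<j},X_j)\le\sum_{j=2}^n\mathrm I(X_{<j};X_j,W_j\mid W_{<j}).
\]
Fix $j\ge2$. Let $Y_0$ be the messages published on entering $v_{j-1}$, and let $Y_i$ be the part of the log that belongs to the subtree of its $i$th child. Then $W_{j-1}=(I_j,Y_{<I_j})$. The pair $(X_j,W_j)$ is a function of $Y_{I_j}$ and, if $j<n$, of $I_{j+1}$. The indices $I_j,I_{j+1}$ are independent of $(X_{<j},W_{<j-1},Y_0,\dots,Y_q)$. Hence
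\[
\mathrm I(X_{<j};X_j,W_j\mid W_{<j})\le\frac1q\sum_{i=1}^q\mathrm I(X_{<j};Y_i\mid W_{<j-1},Y_{<i})\le\frac{n\log|\Z|}q,
\]
because the sum is at most the entropy of $X_{<j}$. Put $\eta=\beta'/(9n)$. Each $x$ has probability $|\Z|^{-n}$, so $\mathrm{KL}(P_x\|Q_x)\le\eta^2$ for every $x$. By Pinsker's inequality, $P_x$ and $Q_x$ are within $\eta$ in total variation.

\emph{The simulation can be made locally private.} Fix $x$ and $j$, and let $x'$ be $x$ with $x_j$ replaced by $z_0$. Given the path and all other labels, the inputs for $x$ and $x'$ are neighbors, and $W$ is a fixed function of the transcript. So $P_x$ and $P_{x'}$ are $(\eps,\delta)$-indistinguishable, and therefore $Q_x$ and $Q_{x'}$ are $(\eps,\delta+4\eta)$-indistinguishable.

For densities $p,p'$, let $d_\eps(p,p')=\int(p-e^\eps p')_++\int(p'-e^\eps p)_+$. Since $Q_x$ and $Q_{x'}$ give $W_{<j}$ the same law, their indistinguishability on $W_{\le j}$ implies
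\[
\E_{W_{<j}\sim Q_x}\ d_\eps\big(Q_j(\cdot\mid W_{<j},x_j),\,Q_j(\cdot\mid W_{<j},z_0)\big)\le2(\delta+4\eta).
\]
Use Lemma~\ref{lem:clip} to replace each $Q_j(\cdot\mid w,z)$ by a distribution whose density is within a factor $e^{\pm\eps}$ of that of $Q_j(\cdot\mid w,z_0)$. The resulting protocol is $2\eps$-local. Coupling one user at a time shows that its law on $x$ is within $2n(\delta+4\eta)$ of $Q_x$ in total variation. Its distance from $P_x$ is thus at most $2n\delta+9n\eta=2n\delta+\beta'$.
\end{proof}

When $\delta=o(1/n)$, lower bounds for sequential local protocols therefore transfer to private algorithms with steady-state accuracy. For example, parities are privately learnable from linearly many examples, but not from polynomially many in the local model \cite{KLN}. For the mean loss we recover the familiar local rate \cite{DJW}, which Proposition~\ref{prop:base} matches.

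\begin{corollary}\label{cor:steady}
Let $n\ge Cd^2/\eps^2$ and $\delta\le1/(16n)$. If an algorithm for the mean loss is $(\eps,\delta)$-private and $(\alpha,1/4)$-accurate on inputs of every length, then $\alpha\ge cL^2d/(m\eps^2n)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:local} with $\Z=\{0,e_1,\dots,e_d\}$ and $\beta'=1/8$. The resulting protocol estimates the sum to within $R=n\sqrt{2m\alpha}/L$ with probability at least $1/2$. Let $r=\lfloor n/(2d)\rfloor$ and $k=2dr\ge n/2$. Give the first $k$ users a block $y$, and give the others the record $0$.

For fixed $y$ and $i$, the likelihood ratio of $y^{s,i}$ to $y$ is $\Lambda_s=Q_s(W_s\mid W_{<s},e_i)/Q_s(W_s\mid W_{<s},0)$, where $Q_s$ denotes the protocol's kernel. The variables $\Lambda_s-1$, for $s\in N(y)$, are martingale differences of size $O(\eps)$. So $\Delta_i(y)$ is at most $O(\eps/\sqrt k)$ times the $L^2$ norm of $\phi_i(\hat c-c(y))$, and $\sum_i\Delta_i(y)\le O(R'\eps\sqrt{d/k})$. Lemma~\ref{lem:react} now gives
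\[
\sqrt d\le O(R')\,(d/n+\eps/\sqrt n)=O(R'\eps/\sqrt n).
\]
For large $C$ it follows that $R\ge R'/2=\Omega(\sqrt{dn}/\eps)$.
\end{proof}

\begin{remark}
The input in Theorem~\ref{thm:local} is exponentially long. A length of $\exp(n^{\Omega(1)})$ is necessary, since on shorter inputs the tree mechanism beats the bound of Corollary~\ref{cor:steady}.
\end{remark}

\appendix
\section{Probabilistic Tools}\label{app:tools}

\begin{lemma}\label{lem:max}
Let $P,Q$ be $(\eps_1,\delta_1)$-indistinguishable laws of a transcript, and let $p_t,q_t$ be the densities of its prefixes. For $a\in(0,1]$, the $P$-probability that $q_t/p_t$ ever leaves $[e^{-\eps_1-a},e^{\eps_1+a}]$ is at most $3\delta_1/a$.
\end{lemma}

\begin{proof}
Let $E^+$ be the event that the ratio ever exceeds the upper limit. Splitting it by the first such round gives $Q(E^+)\ge e^{\eps_1+a}P(E^+)$. Together with $Q(E^+)\le e^{\eps_1}P(E^+)+\delta_1$, this gives $P(E^+)\le\delta_1/a$. The corresponding event $E^-$ for the lower limit satisfies $P(E^-)\le e^{\eps_1}Q(E^-)+\delta_1\le e^{-a}P(E^-)+\delta_1$. Hence $P(E^-)\le2\delta_1/a$.
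\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
There are finitely many pairs $(X,J)$, so we may take all densities of $h_t$ with respect to one measure. These densities depend on $J$ only through $J_1,\dots,J_t$, which proves the last claim.

If $X'$ is near $X$, their transcripts are $(2\eps,4\delta)$-indistinguishable. At most $\binom n2(d+1)^2\le n^4/2$ datasets are near $X$. Lemma~\ref{lem:max} with $a=\eps$ and a union bound give $\Pr_X[\nu\le T]\le6n^4\delta/\eps\le6n^{-5}$. Hence $\Pr_{X'}[\nu\le T]\le6e^2n^{-5}+4\delta\le\eta$. On the event $\nu>t$ we have $|\lambda_t^{X'}-1|=O(\eps)$, and $\eta\le\eps^2$, so the first item follows. Both inequalities in the second item follow from the identity $\E_X[g\lambda_t^{X'}]=\E_{X'}[g\one\{\nu>t\}]$ and its counterpart for round $s$.
\end{proof}

\begin{lemma}\label{lem:clip}
For probability densities $p,p'$ there is a probability density $\tilde p$ with $e^{-\eps}p'\le\tilde p\le e^\eps p'$ that is within $d_\eps(p,p')$ of $p$ in total variation.
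\end{lemma}

\begin{proof}
Clip $p$ pointwise to the interval $[e^{-\eps}p',e^\eps p']$. This moves it by at most $d_\eps(p,p')$ in $L^1$, so the resulting mass is within $d_\eps(p,p')$ of $1$. Restore mass $1$ by taking a convex combination with $e^{-\eps}p'$ if the mass is too large, or with $e^\eps p'$ if it is too small. This second change has constant sign, so its $L^1$ norm is also at most $d_\eps(p,p')$. Total variation is half the $L^1$ distance.
\end{proof}

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

We use the Gaussian mechanism \cite{DR}: if neighbors shift a vector of independent Gaussians by a fixed vector of squared norm at most $\Delta^2$, then variance $O(\Delta^2v)$ per coordinate suffices for $(\eps,\delta)$-privacy, where $v=\log(1/\delta)/\eps^2$. In each algorithm below, $\hat S_t-S_t$ is a centered isotropic Gaussian whose variance is $O(Fv)$ and does not depend on the records. Adding fresh noise to make this variance the same in all rounds gives exact unlearning. The risk bound then follows from \eqref{eq:mean}.

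\begin{enumerate}
\item Add noise to $S_0$, and to the signed sum of the updates in each dyadic interval of rounds. A user affects $O(\log T)$ of these sums, and each $S_t$ is the total of $O(\log T)$ of them.

\item Let the initial users form one cohort. At the end of each dyadic interval, form another from the users who were added in that interval and are still present. Cohort membership is the same on neighbors, so it can be published. For each cohort, publish the sum of its present members plus a noise vector $\zeta$. Initialize $\zeta$ as in Algorithm~\ref{alg:learn}, with $\gamma=1-(2n)^{-1/2}$. Whenever a member is deleted, recover $\zeta$ from the last published sum and the data, update it as in Algorithm~\ref{alg:unlearn}, and publish the new noisy sum.

A cohort sees at most $2n$ deletions. Changing one record therefore shifts its noise sequence $(\xi_t)$ by a fixed vector of squared norm at most $4(2+2n(1-\gamma)^2)=12$. A user belongs to $O(\log T)$ cohorts, so $\tau^2=O(v\log T)$ suffices, and $\sigma^2\le\sqrt{2n}\,\tau^2$. Finally, $\D_t$ is the disjoint union of the present members of $O(\log T)$ cohorts.

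\item Publish each record once, on arrival, with its identifier and with noise of variance $O(v)$. Let $\hat S_t$ be the sum of the published values of the at most $2n$ present users.\qed
\end{enumerate}

\end{document}
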